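# How Short Can a Bitvector Jaccard Fingerprint Be? Tight Exponents When Disjoint Sets Score Near Zero

Claude

*Autonomous unpublished manuscript*

## Abstract

Large malware collections are compared through fingerprints, and fingerprint length sets the cost of every comparison. BitShred hashes a set of up to $N$ features into a number of bits linear in $N$, and reports the Jaccard similarity of two bitvectors as the similarity of the samples. We ask how much any encoder can save if this comparison is kept.

We determine the optimal exponent when disjoint sets must score near zero. Suppose that accuracy is required for similarities above a fixed cutoff $\theta$, with failure probability $\delta$ per pair. As the additive slack tends slowly to zero, the optimal length is $\min(N,\theta^{-1/\delta})^{\alpha+o(1)}$, up to a factor $\log(1/\delta)$, for an explicit $\alpha$. For relative error $\varepsilon<1/2$ and a small cutoff, $\alpha$ solves $(1-\alpha)\alpha^{\alpha/(1-\alpha)}=\varepsilon/(1-\varepsilon)$. In this setting, $s$ sets of unrestricted size can need $2^{\Omega(s)}$ bits, even if the encoder sees them all. For two-sided additive error and unrestricted sizes, the dependence on $1/\delta$ changes from exponential to logarithmic at an error between 8.94% and 9.03%.

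**Categories and Subject Descriptors.** F.2.2 [Analysis of Algorithms and Problem Complexity]: Nonnumerical Algorithms and Problems

**General Terms.** Algorithms, Theory

## 1. INTRODUCTION

Clustering a million malware samples by pairwise similarity takes about half a trillion comparisons. BitShred, by Jang, Brumley and Venkataraman [11], makes each one cheap. It hashes the features of a sample into an $m$-bit fingerprint and scores a pair by dividing the number of ones in their AND by the number of ones in their OR. Its Theorem 1 compares this score with the true Jaccard similarity for two sets of size $N$ when $m\gg N$. Its fastest configuration shortens the fingerprints by discarding features before hashing.

In this paper, we ask how far such preprocessing can go. We keep the score and allow any encoder. The encoder may sample features, use many hash functions, look at the size of the set, or compute arbitrary functions of the whole set. This is the problem of dimension reduction from Jaccard similarity to Jaccard similarity.

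The difficulty is that samples have different sizes. We show that an accurate encoder must give larger sets more ones, at a rate that can be computed exactly. The growth compounds across scales and forces a long fingerprint.

**Contributions.** Our main result, Theorem 1, gives the exact length exponent for every monotone lower requirement on the score that has a positive cutoff, in the limit where disjoint sets score near zero. At 5% relative error and $\delta=1/N$, for example, the optimal length is about $N^{0.867}$. BitShred's linear length can therefore be improved polynomially, but at relative error $\varepsilon$ only by a factor $N^{O(\varepsilon)}$. For unrestricted set sizes, whenever the exponent is positive, the optimal length is exponential in $1/\delta$, and Corollary 2 rules out an analogue of the Johnson–Lindenstrauss lemma. Theorem 3 allows disjoint sets a constant score and gives explicit bounds for two-sided additive error.

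## 2. THE CORE IDEA, WEIGHT GROWTH, AND THE RELATION TO PREVIOUS APPROACHES

### 2.1 Fingerprints & Accuracy

A *feature set* is a nonempty set of at most $N$ positive integers. Write $[m]=\{1,\dots,m\}$ and $J(A,B)=|A\cap B|/|A\cup B|$. An *encoder* of length $m\ge1$ is a random map $f$ from feature sets to subsets of $[m]$. The *weight* of $A$ is $w(A)=|f(A)|$. The *score* of a pair is $Y=J(f(A),f(B))$, taken to be $0$ if both fingerprints are empty. We often use the identity

$$|f(A)\cap f(B)|=\frac{Y}{1+Y}\,\bigl(w(A)+w(B)\bigr).\tag{1}$$

Also, if $Y>0$, the two weights are positive and within a factor $1/Y$ of each other.

A *floor* is a nondecreasing function $\Phi$ on $[0,1]$ with $0\le\Phi(x)\le x$, whose *cutoff* $\theta=\inf\{x:\Phi(x)>0\}$ lies in $(0,1)$. A pair is *accurate* with slack $\eta$ if

$$\Phi(J)-\eta\ \le\ Y\ \le\ J+\eta.\tag{2}$$

The slack allows for chance collisions. In BitShred, two disjoint sets of size $N$ score about $N/2m$. For a fixed floor, let $m^*(N,\eta,\delta)$ be the least length of an encoder under which each pair is accurate with probability at least $1-\delta$.

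### 2.2 Why Weights Must Grow

We first describe the argument informally. Let $|A|=a\ge|B|=b$ and $|A\cap B|=c$. If disjoint sets score near zero, a typical bit of $f(A)$ is rarely set by other samples. Predicting a rare bit takes almost all the information that $A$ holds about it, and $B$ sees only a fraction $c/a$ of $A$. On average, then, $f(B)$ can share only about a fraction $c/a$ of the bits of $f(A)$.

If weights grow like $(\text{size})^\alpha$, the best possible score is therefore

$$Y_\alpha(a,b,c)=\frac{c}{a-c+a^{1-\alpha}b^{\alpha}}.\tag{3}$$

This is continuous and nondecreasing in $\alpha$, and $Y_1=J$. The *exponent* of $\Phi$ is the least $\alpha\in[0,1]$ such that

$$Y_\alpha(a,b,c)\ge\Phi\Bigl(\frac{c}{a+b-c}\Bigr)\qquad\text{for all real }a\ge b\ge c>0.$$

An encoder can interrupt the growth by resetting the weight at randomly chosen sizes, and failing on pairs that straddle a reset. Pairs with size ratio up to $1/\theta$ matter. Resets must thus be a factor of about $\theta^{-1/\delta}$ apart.

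### 2.3 Related Approaches

**Encoders for the same score.** Besides BitShred, Pratap, Sohony and Kulkarni [16] use parities of buckets. They obtain purely relative error on $s$ sets with $O(N^2\log^2s)$ bits. Christiani and Pagh [7] reduce to polylogarithmic dimension, treating each size class separately. We know of no earlier lower bound polynomial in $N$ at constant additive slack.

**Other scores.** With a different comparison rule, $b$-bit MinHash [4, 13] achieves additive error $\varepsilon$ with $O(\varepsilon^{-2}\log(1/\delta))$ bits. Communication lower bounds, such as those in [14], apply to every comparison rule and so cannot yield our result. Other methods correct the score of a hashed fingerprint [15, 18], or apply the Tanimoto formula to signed real vectors [19].

**Distortion of locality-sensitive hashing.** The closest lower bounds concern the Dice similarity $2J/(1+J)$. Charikar [5] showed that it is not a collision probability, using two disjoint sets and their union. Theorem 3(a) iterates that configuration. Chierichetti, Kumar, Panconesi and Terolli [6] showed that the best distortion tends to 2. One-hot encodings of such hashes have constant weight, which corresponds to $\alpha=0$. Their factor 2 reappears here as the relative error $1/2$ at which the exponent vanishes. We allow arbitrary weights and find the whole trade-off.

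### 2.4 Scope and Rest of Paper

Our bounds are worst-case and concern the numerical value of the score. They do not apply if the score may be recalibrated afterwards. For instance, a sparse bitmap of MinHash values, as in FOLD [2], scores about $J/(2-J)$, which can be inverted. Our encoders use fully random hash functions, and their fingerprints cannot be merged by OR.

Section 3 states the results, and §4 evaluates the exponent. The proofs of the theorems are in the Appendix.

## 3. OVERVIEW OF THE RESULTS

### 3.1 The Encoder

The encoder has parameters $\alpha$, $R$, $L$ and $m$, and three components.

- **BASE: size → real.** A nondecreasing function $g$ satisfies $1\le g(n)\le n\le R\,g(n)$ on the sizes in use. Its jumps are the resets.
- **SAMPLE: feature set → token set.** Each feature has $L$ tokens of its own. Each token has an independent uniform label in $[0,1]$, shared by all sets. A set of size $n$ keeps those of its tokens whose label is at most $p(n)=n^{\alpha-1}g(n)^{-\alpha}$.
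- **HASH: token set → fingerprint.** One random hash function maps the kept tokens to $[m]$, as in BitShred.

### 3.2 Optimality

**Theorem 1.** *Let $\Phi$ be a floor with cutoff $\theta$ and exponent $\alpha$. Let $N\ge1$, let $\eta,\delta\in(0,1/2]$, and put $M=\min(N,\theta^{-1/\delta})$.*

*(a) There is a constant $C$, depending only on $\theta$, such that*
$$m^*(N,\eta,\delta)\le C\eta^{-3}M^{\alpha}\ln(1/\delta).$$

*(b) For every $\gamma>0$ there are $\eta_0,c_0>0$, depending only on $\Phi$ and $\gamma$, such that for $\eta\le\eta_0$,*
$$m^*(N,\eta,\delta)\ge c_0M^{\alpha-\gamma}.$$
*This holds even if the upper inequality in (2) is required only for disjoint pairs.*

Hence $m^*=M^{\alpha+o(1)}$ as $M\to\infty$ and $\eta\to0$, provided that $1/\eta$ and $\ln(1/\delta)$ are $M^{o(1)}$.

The Johnson–Lindenstrauss lemma [12] embeds $s$ Euclidean points in $O(\log s)$ dimensions at fixed error. The corresponding quantity here is exponential.

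**Corollary 2.** *Fix a floor with positive exponent and a sufficiently small $\eta>0$. The least $m$ such that every family of $s$ nonempty finite sets has a map to subsets of $[m]$ that is accurate on all its pairs is $2^{\Theta(s)}$. The map may depend on the family.*

### 3.3 Two-Sided Additive Error

**Theorem 3.** *Let $0<\delta\le1/4$. Require that each pair of feature sets satisfies $|Y-J|\le\varepsilon$ with probability at least $1-\delta$.*

*(a) If $\varepsilon<(\sqrt{129}-11)/4=0.0894\ldots$, then, with $n=\lfloor\log_2N\rfloor$, every such encoder has*
$$m\ \ge\ \Gamma^{\,n(1-3\delta)/(1+3\delta n)},\qquad\text{where }\ \Gamma=\frac{2(1-4\varepsilon)}{(1+\varepsilon)(1+2\varepsilon)}>1.$$

*(b) If $\varepsilon\ge0.0903$, then $O(\log(1/\delta))$ bits suffice, independently of $N$.*

## 4. EVALUATION

We now compute the exponent for specific requirements. With $z=b/a$, equation (3) gives

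$$\frac{J}{Y_\alpha}=1+\frac{a}{a+b-c}\,(z^\alpha-z)\ \le\ 1+z^\alpha-z,\qquad J\le z.\tag{4}$$

Both inequalities are equalities for nested pairs, where $c=b$.

**Relative error.** Let $\Phi(x)=(1-\varepsilon)x$ for $x\ge\theta$, and $0$ otherwise. For $0<\alpha<1$, the function $z^\alpha-z$ peaks at $z^*=\alpha^{1/(1-\alpha)}$. For $0<\varepsilon<1/2$, let $\alpha$ solve

$$(1-\alpha)\,\alpha^{\alpha/(1-\alpha)}=\frac{\varepsilon}{1-\varepsilon}.$$

By (4), this $\alpha$ meets the floor. If $\theta\le z^*$, every smaller value fails on the nested pair of ratio $z^*$, so $\alpha$ is the exponent. Expanding gives $\alpha=1-e\varepsilon+O(\varepsilon^2)$.

| Relative error $\varepsilon$ | 1% | 5% | 10% | 20% | 50% |
|---|---|---|---|---|---|
| Exponent $\alpha$ | 0.973 | 0.867 | 0.738 | 1/2 | 0 |

*Table 1: Optimal exponents for any cutoff $\theta\le1/4$.*

By the last sentence of Theorem 1, allowing scores up to $(1+\varepsilon)J+\eta$ does not change these exponents.

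**Clustering thresholds.** Suppose that pairs with $J\ge t$ must score at least $t'$, up to the slack, where $1/e\le t<1$ and $0<t'\le t$. Since $z^\alpha-z$ is nonincreasing on $[1/e,1]$, (4) shows that the worst pair is nested with ratio $t$. The exponent is
$$\max\{0,\ \log_t(t/t'+t-1)\}.$$
For the threshold $t=0.6$ used in [11] and $t'=0.57$, it is $0.835$.

**Additive error.** When $\delta=o(1/\log N)$, Theorem 3(a) gives $m\ge N^{\log_2\Gamma-o(1)}$. This exponent is about $0.90$ at error $0.01$ and $0.79$ at error $0.02$. In the other direction, the relative floor with error, cutoff and slack all equal to $\varepsilon/2$ ensures $|Y-J|\le\varepsilon$. So for small fixed $\varepsilon$ and $\delta=1/N$, the optimal length is $N^{1-\Theta(\varepsilon)}$.

## 5. RELATED WORK

Brinkman and Charikar [3] showed that $\ell_1$ has no Johnson–Lindenstrauss lemma, and Regev [17] gave a proof by entropy. Those results concern real vectors under the $\ell_1$ norm, whereas ours concern bitvectors and rest on the growth of their weights. Our bound for a single bit uses Han's inequality [9]. Related limits on how well one filter can correlate two sets appear in similarity search [1, 7].

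The ingredients of our encoders are known. Broder [4] proposed sampling at a rate that depends on the size of the document, and samples of size about $n^\alpha$ appear in [10]. Features are replicated in [16], and randomly shifted grids are standard. Theorem 3(b) uses Ertl's SetSketch registers [8]. A random shift makes his approximate collision formula exact.

## 6. CONCLUSION

When disjoint sets must score near zero, size-dependent sampling followed by one hash function attains the optimal length exponent among all encoders. At small error and small failure probability, that exponent is close to 1. Much shorter worst-case fingerprints therefore require a change to the score. For two-sided additive error we have not found the exact exponent, and the transition point is located only within $[0.0894,0.0903]$.

# APPENDIX

## A. PROOF OF THEOREM 1

### A.1 The Upper Bound

**Lemma 4.** *Let $P,Q$ be finite sets with $V=|P\cup Q|\ge1$, let $0<\eta\le1$, and let $h$ be a uniformly random map to $[m]$ with $m\ge8V/\eta$. With probability at least $1-e^{-\eta V/24}$,*
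$$|J(h(P),h(Q))-J(P,Q)|\le\eta/2.$$

*Proof.* Put $V'=|h(P\cup Q)|$ and $Z=V-V'$. Reveal the hash values one at a time. Each repeats an earlier value with conditional probability at most $\eta/8$. By the Chernoff bound, $Z\le\eta V/4$ with the stated probability.

Let $I=|P\cap Q|$ and $I'=|h(P)|+|h(Q)|-V'$. The map $h$ shrinks each of $P$ and $Q$ by at most $Z$, so $|I'-I|\le Z$. Therefore
$$\Bigl|\frac{I'}{V'}-\frac IV\Bigr|=\Bigl|\frac{I'-I}{V}+\frac{I'}{V'}\cdot\frac ZV\Bigr|\le\frac{2Z}V\le\frac\eta2.\qquad\square$$

**Lemma 5.** *Let $0<\zeta\le1/4$. Run the encoder of §3.1 with a fixed $g$, with $L=\lceil200\eta^{-2}\ln(5/\zeta)\rceil$ and with $m=\lceil24LR^\alpha/\eta\rceil$. Consider a pair with sizes $a\ge b$ and intersection size $c$. With probability at least $1-\zeta$, we have $Y\le J+\eta$ and, if $g(a)=g(b)$, also $Y\ge Y_\alpha(a,b,c)-\eta$.*

*Proof.* The rate $p$ is nonincreasing and at most 1, and $1\le np(n)\le R^\alpha$. Let $I$ and $V$ be the sizes of the intersection and union of the two token sets. Each is a sum of independent indicators, and
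$$\mathbb EI=Lc\,p(a),\qquad \mathbb EV=L\bigl((a-c)p(a)+b\,p(b)\bigr)\in[L,2LR^\alpha].$$
The ratio $y=\mathbb EI/\mathbb EV$ is at most $J$. It equals $Y_\alpha(a,b,c)$ when $g(a)=g(b)$.

By the Chernoff bound, both $I$ and $V$ are within $(\eta/8)\mathbb EV$ of their means, except with probability $4e^{-\eta^2L/192}$. In that case $|I/V-y|\le\eta/2$ and $L/2\le V\le3LR^\alpha$. Lemma 4 adds error at most $\eta/2$, except with probability $e^{-\eta L/48}$. The two failure probabilities sum to at most $\zeta$. $\square$

*Proof of Theorem 1(a).* Take $\zeta=\delta^2$. If $M=N$, apply Lemma 5 with $g=1$ and $R=N$.

Otherwise put $R=\theta^{-1/(\delta-\delta^2)}\le\theta^{-2}M$. Draw $U$ uniformly from $[0,1)$. Let $g(n)$ be the largest element of $\{1\}\cup\{R^{U+j}:j=0,1,\dots\}$ that is at most $n$.

If $J<\theta$, the lower inequality in (2) is automatic. If $J\ge\theta$, then $a/b\le1/\theta$, so
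$$\Pr[g(a)\ne g(b)]\le\frac{\ln(1/\theta)}{\ln R}=\delta-\delta^2.$$
Lemma 5 and the definition of $\alpha$ now give accuracy with probability at least $1-\delta$. $\square$

### A.2 One Bit

**Lemma 6.** *Let $a\ge b\ge c\ge1$ be integers. Let $F:[u]^a\to\{0,1\}$ and $G:[u]^b\to\{0,1\}$ be symmetric functions with means $\mu$ and $\nu$. For independent uniform $X\in[u]^a$ and $X'\in[u]^{b-c}$, put*
$$\kappa=\mathbb E\bigl[F(X)\,G(X_1,\dots,X_c,X')\bigr].$$
*Then for every $\lambda\in(0,1)$,*
$$\kappa\le(c/a+\lambda)\mu+\lambda\nu+(2/\lambda)^{1/\lambda}\nu^2.$$

*Proof.* Since $\kappa\le\min(\mu,\nu)$, we may assume that $\mu>\lambda\nu$ and $0<\nu<(\lambda/2)^{1/\lambda}$.

Condition on $F(X)=1$. The entropy of $X$ becomes $a\ln u-\ln(1/\mu)$. Its coordinates remain exchangeable, so the entropies $H(X_j\mid X_1,\dots,X_{j-1})$ are nonincreasing in $j$. This gives Han's inequality $H(X_1,\dots,X_c)\ge(c/a)H(X)$. The tuple $X'$ remains independent and uniform. Hence the conditional law of $(X_1,\dots,X_c,X')$ has relative entropy at most $(c/a)\ln(1/\mu)$ with respect to the uniform law.

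The event $G=1$ has probability $\kappa/\mu$ under the conditional law and $\nu$ under the uniform law. By data processing,
$$\frac\kappa\mu\ln\frac1\nu-\ln2\ \le\ \frac ca\ln\frac1\mu\ \le\ \frac ca\ln\frac1\nu+\ln\frac1\lambda.$$
Dividing by $\ln(1/\nu)>\lambda^{-1}\ln(2/\lambda)$ gives $\kappa/\mu\le c/a+\lambda$. $\square$

### A.3 A Bounded Family That Forces Growth

Theorem 1(b) is trivial if $\alpha\le\gamma$, so assume $\alpha>\gamma$. Fix $\beta\in(0,\alpha)$ and $\omega\in(0,1)$ with $\beta(1-\omega)^3\ge\alpha-\gamma$.

Since $\beta<\alpha$, some real triple has $Y_\beta(a,b,c)<\Phi(x)$, where $x=c/(a+b-c)$. Here $b<a$, because otherwise $Y_\beta=x\ge\Phi(x)$.

We may take the triple to be integral. Scale to $a=1$. Increase $b$ and $c$ by the same small amount to make $b$ rational, and then increase $c$ slightly, keeping $c\le b$, to make it rational. Neither change lowers $x$, and $Y_\beta$ is continuous, so the strict inequality survives. Now clear denominators.

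Fix $\varphi$ with $Y_\beta(a,b,c)<\varphi<\Phi(x)$, and put $\tau=\varphi/(1+\varphi)$ and $\rho=(b/a)^\beta$. By (3),
$$\tau>\frac{Y_\beta}{1+Y_\beta}=\frac{c/a}{1+\rho}.$$
Choose $\lambda\in(0,1)$ such that
$$(\tau-3\lambda)(1+\rho)\ge c/a,\tag{5}$$
and put $\xi=(\lambda/3)(\lambda/2)^{1/\lambda}$. Assume from now on that $\eta\le\min(\xi,\Phi(x)-\varphi)$.

In the next two lemmas $f$ is a fixed map. Call a pair *good* if $Y\ge\Phi(J)-\eta$ and, in case the sets are disjoint, $Y\le\eta$. Call it *close* if $J\ge x$. A good close pair has $Y\ge\varphi$, so its weights are positive and within a factor $1/\varphi$.

**Lemma 7.** *Let $(a',b',c')$ be a positive integer multiple of $(a,b,c)$, and let $u\ge2a'^2/\xi$. Suppose that all pairs among the subsets of $[u]$ of sizes $a'$ and $b'$ are good. Let $w_1$ and $w_0$ be the average weights of the $a'$-subsets and the $b'$-subsets, respectively. Then $w_0\le\rho w_1$.*

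*Proof.* For $i\in[m]$, define $F_i$ on $[u]^{a'}$ and $G_i$ on $[u]^{b'}$ to be 1 exactly when the entries are distinct and the fingerprint of their set contains $i$. Let $\mu_i,\nu_i,\kappa_i$ be as in Lemma 6. Then $\sum\mu_i\le w_1$ and $\sum\nu_i\le w_0$.

The at most $2a'$ entries of $(X,X')$ are distinct with probability at least $1-\xi$. Given this event, each of the two sets is uniform and their similarity is $x$. By (1),
$$\sum_i\kappa_i\ge(1-\xi)\tau(w_1+w_0).$$

Let $B,B'$ be independent uniform $b'$-subsets. If they are disjoint, (1) gives $|f(B)\cap f(B')|\le\eta(w(B)+w(B'))$. Given $B$, they meet with probability at most $b'^2/u\le\xi$, and then we use the bound $w(B)$. Hence
$$\sum_i\nu_i^2\le\mathbb E|f(B)\cap f(B')|\le(2\eta+\xi)w_0\le3\xi w_0.$$

Summing Lemma 6 over $i$ yields
$$(1-\xi)\tau(w_1+w_0)\le(c/a+\lambda)w_1+2\lambda w_0.$$
Since $\xi\tau\le\lambda$, we get $(\tau-3\lambda)(w_1+w_0)\le(c/a)w_1$. By (5), $w_1+w_0\le(1+\rho)w_1$. $\square$

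**Lemma 8.** *There is a constant $K$ with the following property. For every integer $T\ge a/b$ there are $\sigma$ and $n_*$ such that each $n\ge n_*$ has a family $\mathcal F_n$ of at most $\sigma$ sets, of size at most $Tn$, that includes $[n]$ and $[Tn]$. For any map under which all pairs in $\mathcal F_n$ are good,*
$$w([Tn])\ge T^\beta w([n])/K>0.$$

*Proof.* Put $k=\lfloor\log_{a/b}T\rfloor$ and $d=\lceil2/(1-x)\rceil$. Let $n_j=d\,a^jb^{k-j}$ for $0\le j\le k$, and let $u=\lceil2n_k^2/\xi\rceil$. For $n\ge n_0$ put $q=\lfloor n/n_0\rfloor$.

Replace each $i\in[u]$ by the $q$ features $(i-1)q+1,\dots,iq$. This preserves Jaccard similarity. Include in $\mathcal F_n$ the images of all subsets of $[u]$ of sizes $n_0,\dots,n_k$. By $k$ applications of Lemma 7, the average weight at size $n_k$ is at least $\rho^{-k}\ge(Tb/a)^\beta$ times the average at size $n_0$.

Any two $n_j$-subsets of $[u]$ are joined by at most $d$ steps, each exchanging at most $n_j/d$ elements. Each step has similarity at least $1-2/d\ge x$. Weights at the same size thus agree within a factor $\varphi^{-d}$, and
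$$w([qn_k])\ge\varphi^{2d}(Tb/a)^\beta\,w([qn_0]).$$

We have $n/2\le qn_0\le n$ and $Tnb/(2a)\le qn_k\le Tn$. Choose an integer $d'$, independent of $T$, with $(2a/b)^{-1/d'}>x$. For large $n$, initial intervals of rounded, geometrically spaced sizes join $[qn_0]$ to $[n]$, and $[qn_k]$ to $[Tn]$, each by $d'$ close pairs. Add these intervals to $\mathcal F_n$. The lemma follows with $K=(a/b)\varphi^{-2d-2d'}$ and $\sigma=2^u+2d'+2$. $\square$

### A.4 Combining the Scales

*Proof of Theorem 1(b).* Let $\ell=\lfloor\ln T/\ln(1/\theta)\rfloor+1$, and fix an integer $T\ge a/b$ so large that
$$T^\beta/K\ge T^{(1-\omega)\beta}\qquad\text{and}\qquad\frac{\ln T}{\ell}\ge(1-\omega)\ln\frac1\theta.$$
Since $T^{-1/\ell}>\theta$, we can fix $y\in(\theta,T^{-1/\ell})$. Put $\psi=\Phi(y)/2>0$ and $\eta_0=\min(\xi,\Phi(x)-\varphi,\psi)$.

The *links* at $n$ are the $\ell$ consecutive pairs among the intervals $[\lfloor nT^{j/\ell}\rfloor]$, $0\le j\le\ell$. Increase $n_*$ so that all links at $n\ge n_*$ have similarity at least $y$. A good link has score at least $\psi$. If all links at $n$ are good, then
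$$w([Tn])\ge\psi^\ell w([n])>0.\tag{6}$$

We may assume $N\ge n_*$, by decreasing $c_0$. Consider the scales $n=n_*T^i$ for $0\le i<r$, where
$$r=\Bigl\lfloor\min\Bigl(\log_T\frac N{n_*},\ \frac{1-\omega}{\ell\delta}\Bigr)\Bigr\rfloor.$$
All sets involved have size at most $N$. Take any encoder under which each pair is good with probability at least $1-\delta$. With probability at least $\omega$, all $r\ell$ links are good.

Call a scale *bad* if some pair in its family $\mathcal F_n$ is not good. The expected number of bad scales is at most $\sigma^2\delta r\le\sigma^2$. By Markov's inequality, the number exceeds $2\sigma^2/\omega$ with probability at most $\omega/2$.

So some outcome has all links good and at most $2\sigma^2/\omega$ bad scales. For this outcome, apply (6) at the bad scales and Lemma 8 at the others. Positive weights lie between 1 and $m$, so multiplying gives
$$m\ \ge\ T^{(1-\omega)\beta r}\,(\psi^\ell/T)^{2\sigma^2/\omega}.$$
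This also holds when $r=0$. The last factor depends only on $\Phi$ and $\gamma$. Finally,
$$r\ln T\ge(1-\omega)^2\ln M-\ln(n_*T).$$
Hence $m\ge c_0M^{\beta(1-\omega)^3}\ge c_0M^{\alpha-\gamma}$. $\square$

## B. EXTENSIONS

### B.1 Proof of Corollary 2

For the lower bound, use the constants of Appendix A with $\gamma=\alpha/2$. Take the union of the families $\mathcal F_n$ at $r=\lfloor s/\sigma\rfloor$ consecutive scales, and add arbitrary sets to reach $s$. If all pairs are accurate, Lemma 8 gives $m\ge T^{(1-\omega)\beta r}=2^{\Omega(s)}$.

For the upper bound, sort the sizes that occur. Cut the list into runs wherever consecutive sizes differ by a factor greater than $1/\theta$. Let $g(n)$ be the smallest size in the run of $n$, so that $R=\theta^{-s}$ is valid. Pairs from different runs have $J<\theta$. Lemma 5 with $\zeta=1/(4s^2)$ and a union bound give an accurate map of length $O(\eta^{-3}\theta^{-\alpha s}\log s)$. $\square$

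### B.2 Proof of Theorem 3(a)

Let $A$ be a dyadic subinterval of $[2^n]$ with halves $B$ and $C$. With probability at least $1-3\delta$, all three pairs have error at most $\varepsilon$. In that case all three weights are positive, and by (1),

$$\begin{aligned}w(A)&\ge|f(A)\cap f(B)|+|f(A)\cap f(C)|-|f(B)\cap f(C)|\\&\ge\frac{1-2\varepsilon}{3-2\varepsilon}\bigl(2w(A)+w(B)+w(C)\bigr)-\frac{\varepsilon}{1+\varepsilon}\bigl(w(B)+w(C)\bigr).\end{aligned}$$

Rearranging gives $w(A)\ge\Gamma\,(w(B)+w(C))/2\ge\Gamma\sqrt{w(B)w(C)}$.

Let $W=\ln\max(1,w)$, which always lies in $[0,\ln m]$. Then
$$\mathbb E\Bigl[W(A)-\frac{W(B)+W(C)}2\Bigr]\ge(1-3\delta)\ln\Gamma-3\delta\ln m.$$
Average over the intervals at each level, and sum over the $n$ levels. The left side telescopes to at most $\ln m$. Hence $(1+3\delta n)\ln m\ge n(1-3\delta)\ln\Gamma$. $\square$

### B.3 Proof of Theorem 3(b)

**One register.** Put $\Lambda=\ln1.96=0.672944\ldots$ and $\chi(p)=\ln(1+0.96p)/\Lambda$. Give each feature an independent exponential value of mean 1, and let $E_A$ be the least value in $A$. With an independent $U$ uniform on $[0,1)$, the *register* of $A$ is $\lfloor\Lambda^{-1}\ln E_A+U\rfloor$.

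Let $p=|A|/|A\cup B|$ and $p'=|B|/|A\cup B|$. For $z\ge1$, the event $E_A>zE_B$ says that the least value in $B\setminus A$ is below $E_A/z$. It has probability $(1-p)/(1-p+pz)$. Averaging over $U$, the register of $A$ exceeds that of $B$ with probability
$$\frac1\Lambda\int_1^{1.96}\frac{1-p}{1-p+pz}\,\frac{dz}z=1-\chi(p).$$
So the registers agree with probability $\pi=\chi(p)+\chi(p')-1$. We have $p,p'\le1$ and $p+p'=1+J$. Since $\chi$ is concave and $\chi(1)=1$,
$$\chi(J)\le\pi\le2\chi\bigl(\tfrac{1+J}2\bigr)-1.\tag{7}$$

Let $D(y)=2-2/(1+y)$, the inverse of $\pi\mapsto\pi/(2-\pi)$. We show that, for all $J\in[0,1]$, the interval (7) lies strictly between $D(J-0.0903)$ and $D(J+0.0903)$.

**Lower end.** Let $G_1(J)=\chi(J)-2+2/(0.9097+J)$. Then
$$G_1'(J)=\frac{Q(J)}{\Lambda(1+0.96J)(0.9097+J)^2},\qquad Q(J)=0.96(0.9097+J)^2-2\Lambda(1+0.96J).$$
The function $Q$ is increasing on $[0,1]$, with $-0.012<Q(0.55)<0<Q(0.56)$. So $G_1$ attains its minimum in $[0.55,0.56]$. There the denominator exceeds 2, so $G_1'\ge-0.006$. Since $G_1(0.55)>0.00014$, the minimum exceeds $0.00008$.

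**Upper end.** Let $G_2(J)=3-2/(1.0903+J)-2\chi((1+J)/2)$. Its derivative has the sign of
$$2\Lambda(1.48+0.48J)-0.96(1.0903+J)^2,$$
which is concave and positive at 0. The minimum of $G_2$ on $[0,1]$ is therefore at an endpoint. We have $G_2(0)>0.0004$ and $G_2(1)>0.04$.

**The fingerprint.** By compactness, there is an absolute constant $\eta_1>0$ such that $|\pi/(2-\pi)-J|\le0.0903-\eta_1$ for every pair. Take $k$ independent registers. Give $A$ the $k$ tokens $(j,\text{the }j\text{th register of }A)$, and hash them into $m=\lceil16k/\eta_1\rceil$ bits.

If a fraction $\hat\pi$ of the registers agree, the two token sets have similarity $\hat\pi/(2-\hat\pi)$. This is 2-Lipschitz in $\hat\pi$. By Hoeffding's inequality, it is within $\eta_1/2$ of $\pi/(2-\pi)$, except with probability $2e^{-k\eta_1^2/8}$. The union of the token sets has between $k$ and $2k$ elements. So by Lemma 4, hashing adds error at most $\eta_1/2$, except with probability $e^{-\eta_1k/24}$. Taking $k=O(\log(1/\delta))$ completes the proof. $\square$
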